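# LIMITS OF THE RANKING RULE FOR RACES WITH SEVERAL WINNERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the horse race model, the $m$ investment opportunities can be ranked so that, at every cost of betting, an optimal policy backs an initial segment of the ranking. We determine how far this extends when up to $d$ opportunities may pay off together. The utilities considered are smooth and strictly concave, with marginal utility ranging over $(0,\infty)$. For $d=2$, a ranking exists in every model if and only if the utility is exponential, or a shifted log or power. For each of the other utilities there are models with $d=2$ in which at least $2^{m-4}$ different sets of opportunities are backed as the cost varies. For $d=3$, every one of the utilities admits a model with at least $2^{m-1}$ such sets. For $d=2$ and fixed cost, varying the exponent of the power utility can also produce $2^{m-4}$ sets. Exponential bounds, with a smaller exponent, hold as well for simultaneous dependent races.

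## 1. Introduction.

Ferguson and Gilstein [3] solved the investment problem in which exactly one of $m$ opportunities pays off, for log, power and exponential utility, in a model containing those of Kelly [6] and Murphy [9]. Their solutions all have the same form: rank the opportunities by expected return, and back those above a cutoff. The interest rate, the bound on downside risk and the aversion to risk may move the cutoff, but they leave the ranking alone. Only $m+1$ of the $2^m$ sets of opportunities need ever be considered.

We ask how much of this survives when several opportunities can pay off together, as in place and show betting or in simultaneous races. With two winners, a ranking valid at all costs exists precisely for the strictly concave utilities treated in [3], although it is no longer the ranking by expected return. With any other smooth utility satisfying the usual boundary conditions, or with three winners, a fixed fraction of all $2^m$ sets can be optimal in a single model. No rate of growth between linear and $2^m$ occurs in the worst case.

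The closest positive result is that of Long [7]. For simultaneous independent races and a general strictly concave utility, he shows that an investor who retains some cash backs an initial segment in each race, and that the segment does not depend on the utility. He credits the case of one race to Smoczynski and Miles, and points out that the argument fails under dependence. We allow arbitrary dependence.

Exponentially long solution paths are known for linear complementarity problems (Murty [10], Fathi [2]), support vector machines (Gärtner, Jaggi and Maria [4]) and the lasso (Mairal and Yu [8]). These constructions have linear optimality conditions and choose the entries of a real matrix freely. Here the utility is prescribed, each bet either wins at fixed odds or loses, and only two or three bets can win together. These restrictions matter, since in one case they rule out long paths altogether.

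Three known ideas enter the proofs. Lemma 1 is a relative of the monotonicity results of Pang and Chandrasekaran [11] for diagonally dominant matrices and of Granot and Veinott [5] for network flows. The scaling property of the utilities of [3] is the one behind the separation theorem of Cass and Stiglitz [1]. Generating many sign patterns by iterating a tent map is a standard device; see Telgarsky [12].

Section 2 states the results, Section 3 gives two small examples, and Section 4 contains the proofs.

## 2. The Sets Backed by Optimal Policies.

### 2.1 The Model.

An outcome is the set $T\subset\{1,\dots,m\}$ of opportunities that pay off, and it has probability $p_T$. Opportunity $j$ has odds $z_j>0$ and pays off with positive probability. We write $I_j$ for the indicator of $j\in T$. The model is a *$d$-winner model* if $|T|\le d$ with probability one.

Stakes $b_j\ge0$ give the return
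$$V_T=x_0-r\sum_{j=1}^m b_j+\sum_{j\in T}b_jz_j, \tag{1}$$
where $x_0$ is the initial fortune and $r\ge0$ is the cost of a unit stake. The stakes satisfy $\sum b_j\le L$, where $0<L\le\infty$. The *support* of a policy is the set of opportunities it backs, $\{j:b_j>0\}$.

The choice $x_0=L=1$, $r=\alpha\in[0,1]$ gives the first model of [3], which we call the Kelly–Murphy model. The choice $L=\infty$ gives the second, with interest rate $r-1$; there the utility is exponential and $x_0$ is immaterial. When $L=\infty$, raising $r$ is equivalent to lowering all odds by a common factor, as a track take does.

A utility $u$ on $(\ell,\infty)$, $\ell\ge-\infty$, is *admissible* if it is three times continuously differentiable, $u''<0$, and $u'$ has range $(0,\infty)$. We take $x_0>\ell$ and maximize $Eu(V)$ over the policies with $V>\ell$ almost surely. The risk tolerance is $\tau=-u'/u''$, and $u$ is called *HARA* if $\tau$ is affine. Solving this differential equation shows that the admissible HARA utilities are, up to positive affine transformations, $U_\gamma(x-\ell)$ with $\gamma<1$ and $W_\theta(x)$ with $\theta>0$, where
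$$U_\gamma(x)=(x^\gamma-1)/\gamma,\qquad U_0(x)=\log x,\qquad W_\theta(x)=1-e^{-\theta x}.$$

To avoid counting supports that arise only from ties, call a model *regular* if $p_\emptyset>0$ and the random variables $I_1,\dots,I_m$ are linearly independent. For $r>0$, a regular model has exactly one optimal policy (see Section 4).

### 2.2 A Ranking for Two Winners.

**Theorem 1.** *Let $u$ be an admissible HARA utility. In every 2-winner model there is an ordering of the opportunities, depending only on $u$, the probabilities and the odds, with the following property. For all $x_0$, $r$ and $L$ for which an optimal policy exists, some optimal policy has an initial segment of the ordering as its support. If the model is regular and $L=\infty$, this segment does not grow as $r>0$ increases.*

The ordering is found as follows. For real $t$, let $w(t)$ be the maximizer of least norm, over $w\ge0$, of
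$$G_t(w)=\sum_{T\ne\emptyset}p_T\,u\Big(t+\sum_{j\in T}w_j\Big)-\sum_j w_j/z_j. \tag{2}$$
We will see that each $w_j(t)$ is nonincreasing in $t$. The opportunities are ranked in the order in which the $w_j(t)$ become positive as $t$ decreases, with those that never do placed last. In a horse race, for $t>\ell$, we have $w_j(t)>0$ exactly when $p_{\{j\}}z_ju'(t)>1$, and the ranking of [3] is recovered.

### 2.3 Lower Bounds.

Neither hypothesis of Theorem 1 can be relaxed.

**Theorem 2.** *Let $u$ be admissible, let $x_0>\ell$ and $L=\infty$, and let $J$ be a nonempty open interval of positive numbers.*

*A. For every $m\ge2$ there is a regular 3-winner model in which each of the $2^{m-1}$ sets containing opportunity 1 is the optimal support for some $r\in J$.*

*B. If $u$ is not HARA, then for every $m\ge5$ there is a regular 2-winner model in which each of the $2^{m-4}$ sets containing $\{1,2,3,4\}$ is the optimal support for some $r\in J$.*

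*In these models each opportunity pays off with probability at least $1/(Km)$ and has odds at most $Km$, where $K$ does not depend on $m$. Part A also holds for any prescribed finite $L$, and hence for the Kelly–Murphy model with $\alpha\in J\subset(0,1)$.*

Let $N(u,d,m)$ be the largest number of optimal supports in a regular $d$-winner model as $r$ runs over $(0,\infty)$, with $x_0$ fixed and $L=\infty$.

**Corollary.** *For every admissible $u$, every $x_0>\ell$ and every $m\ge5$, the number $N(u,d,m)$ is as shown in Table 1. In particular, every 2-winner model has an ordering as in Theorem 1 if and only if $u$ is HARA.*

Table 1. The Largest Number of Optimal Supports

| | $u$ HARA | $u$ not HARA |
|---|---|---|
| $d=1$ | $m+1$ | $m+1$ |
| $d=2$ | $m+1$ | between $2^{m-4}$ and $2^m$ |
| $d\ge3$ | between $2^{m-1}$ and $2^m$ | between $2^{m-1}$ and $2^m$ |

In [3] the same ranking serves for every $\gamma<1$. The ranking of Theorem 1 may depend on $\gamma$, and the dependence can be severe.

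**Theorem 3.** *Fix $0<\alpha\le1$ and a nonempty open interval $\Gamma\subset(-\infty,1)$. For every $m\ge5$ there is a regular 2-winner Kelly–Murphy model in which each set containing $\{1,2,3,4\}$ is the optimal support under $U_\gamma$ for some $\gamma\in\Gamma$. The probabilities and odds obey bounds of the same form as in Theorem 2.*

Say that a model *consists of $d$ races* if its opportunities fall into $d$ groups, in each of which at most one pays off. The races may be dependent. Theorem 1 covers every model consisting of two races, and it is sharp within this class too.

**Theorem 4.** *Let $m\ge11$. Under the hypotheses of Theorem 2A, Theorem 2B and Theorem 3, there are regular models consisting of three, two and two races respectively that have at least $2^{\lfloor(m-7)/4\rfloor}$ optimal supports as the parameter runs over the given interval.*

No bound on the odds is claimed in Theorem 4. All the lower bounds are worst-case statements: the models are finely tuned, and the stakes that switch on and off are small.

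If exactly $d$ winners are wanted, add $d$ opportunities to fill the vacant places, with odds below all the costs used. They are never backed, so the same supports occur.

## 3. Examples.

With two winners, expected return gives the wrong order. Let the outcomes $\emptyset,\{1\},\{1,2\},\{3\}$ be equally likely, with odds $z_1=4$, $z_2=6$, $z_3=5$. The expected returns are $2$, $1.5$ and $1.25$. For log utility, (2) is maximized by
$$w_1(t)=(2-t)^+,\qquad w_2(t)=0,\qquad w_3(t)=(5/4-t)^+.$$
The ranking is therefore $1,3,2$. In Kelly's case $\alpha=1$, the optimal stakes are $17/44$, $0$ and $7/44$.

With three winners, an ordinary parlay destroys the ranking. Two fair coins are tossed independently. Opportunities 1 and 2 pay $5/2$ on heads of the first and second coin respectively, and opportunity 3 pays $25/4$ on two heads. Take the utility $W_1$ and $L=\infty$. By symmetry $b_1=b_2$. With $x=e^{-b_1z_1}$ and $y=e^{-b_3z_3}$, the optimality conditions are
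$$\tfrac52(x+x^2y)\le r(1+2x+x^2y),\qquad \tfrac{25}{4}x^2y\le r(1+2x+x^2y),$$
with equality in the first if $x<1$ and in the second if $y<1$. Table 2 gives the solution.

Table 2. Two Coins and a Parlay

| cost | $x$ | $y$ | support |
|---|---|---|---|
| $r\ge25/16$ | $1$ | $1$ | $\emptyset$ |
| $25/22\le r<25/16$ | $1$ | $12r/(25-4r)$ | $\{3\}$ |
| $1<r<25/22$ | $6r/(25-16r)$ | $(25-16r)/(9r)$ | $\{1,2,3\}$ |
| $0<r\le1$ | $2r/(5-2r)$ | $1$ | $\{1,2\}$ |

The parlay has the largest expected return. It is the only bet made when money is dear, and the only bet omitted when money is cheap.

## 4. Proofs of Theorems 1 to 4.

We use the payouts $w_j=b_jz_j$ and the prices $\pi_j=1/z_j$. Put $w(T)=\sum_{j\in T}w_j$. Then $V_T=F+w(T)$, where $F=x_0-r\,\pi\cdot w$ is the *floor*. By the Karush-Kuhn-Tucker (KKT) Theorem, a feasible $w$ is optimal if and only if
$$E[u'(V)I_j]\le\lambda\pi_j\quad\text{for all }j,\text{ with equality if }w_j>0. \tag{3}$$
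Here $\lambda$ is $rEu'(V)$ plus a nonnegative multiplier, which vanishes unless $\pi\cdot w=L$.

In a regular model with $r>0$, the variables $I_j-r\pi_j$ are linearly independent, as one sees by evaluating a linear relation first at $T=\emptyset$. The Hessian of $Eu(V)$ is therefore negative definite, and there is at most one optimum. There is also at least one. If $\ell$ is finite, the constraint $F>\ell$ bounds the stakes, and $u'(\ell+)=\infty$ keeps the maximum away from $V_T=\ell$. If $\ell=-\infty$, the loss of utility on the outcome $\emptyset$ is at least linear in the stakes, while all gains are sublinear.

### 4.1 Proof of Theorem 1.

The function (2) attains its maximum, because $u'(\infty)=0$ and $u'(\ell+)=\infty$. Its maximizers form a closed convex set, so $w(t)$ is well defined.

**Lemma 1.** *In a 2-winner model with $u$ admissible, $0\le w_j(t)-w_j(t')\le t'-t$ for all $j$ and all $t<t'$.*

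**Proof.** Subtract $\varepsilon|w|^2$ from $G_t$. The maximizer is then unique, has norm at most $|w(t)|$, and comes within $\varepsilon|w(t)|^2$ of maximizing $G_t$. It therefore tends to $w(t)$ as $\varepsilon\to0$. So it suffices to treat the maximizers $w$ and $w'$ of the penalized functions at $t$ and $t'$.

Put $\Delta=t'-t$ and $e_j=w'_j-w_j+\Delta/2$. We must show that $|e_j|\le\Delta/2$. Choose $j$ with $|e_j|$ largest, and suppose $|e_j|>\Delta/2$. In passing from $(t,w)$ to $(t',w')$, the argument of $u$ changes by $e_j+\Delta/2$ on the outcome $\{j\}$, and by $e_j+e_i$ on the outcome $\{i,j\}$. Each of these changes is zero or has the sign of $e_j$. Also $w_j'-w_j$ has the strict sign of $e_j$.

If $e_j>0$, the $j$th partial derivative of the penalized function thus strictly decreases from a value at most zero. But it must end at zero, since $w'_j>0$. If $e_j<0$, then $w_j>0$, so this derivative starts at zero and becomes positive. Both cases contradict the KKT conditions for $w'$. $\square$

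**Proof of Theorem 1.** By Lemma 1, the supports of the $w(t)$ form a chain, so they are initial segments of a single ordering.

Let $w$ be optimal for some $x_0,r,L$, with floor $F$. By (3), $\lambda>0$. Since $u$ is HARA, there are constants $\kappa>0$ and $\kappa'$ such that
$$u'(x)/\lambda=u'(\kappa x+\kappa')\qquad\text{for all }x>\ell.$$
For $U_\gamma(x-\ell)$ take $\kappa=\lambda^{1/(1-\gamma)}$ and $\kappa'=(1-\kappa)\ell$. For $W_\theta$ take $\kappa=1$ and $\kappa'=\theta^{-1}\log\lambda$. Then (3) says that $\kappa w$ maximizes $G_t$ for $t=\kappa F+\kappa'$.

By strict concavity of $u$, all maximizers of $G_t$ have the same sum over each outcome of positive probability. Hence they also have the same value of $\pi\cdot w$. So $w(t)/\kappa$ has the same total stake and the same return as $w$. It is an optimal policy whose support is an initial segment.

If the model is regular and $L=\infty$, then
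$$\sum_Tp_T\,u'\big(t+\kappa w(T)\big)=Eu'(V)/\lambda=1/r.$$
The left side is a supergradient at $t$ of the concave function $p_\emptyset u(t)+\max G_t$. A larger $r$ therefore gives a value of $t$ at least as large, and Lemma 1 completes the proof. $\square$

### 4.2 Seeds.

We refer to the settings of Theorems 2A, 2B and 3 as cases A, B and C. In each case we start from a small model and add opportunities that are almost exactly on the margin of being backed. The way the new opportunities overlap will decide which of them are backed.

In cases A and B, fix $r_0\in J$ and put $r=r_0(1-\sigma)$. In case C, fix $\gamma_0\in\Gamma$ and put $u=U_{\gamma_0+\sigma}$ and $r=r_0=\alpha$. Primes on $V_R$ and $\lambda$ denote derivatives in $\sigma$ at $0$.

We work with $L=\infty$ and check any finite limit afterwards. In terms of payouts, the problem then depends on $r$ and $z_j$ only through $r/z_j$. We may thus take $r_0=1$, and multiply all odds by the true $r_0$ at the end.

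A *seed* is a regular model whose optimal policy at $\sigma=0$ backs every opportunity. We denote its opportunities by $h$ and its outcomes by $R$. By the implicit function theorem, its optimal payouts $\bar w(\sigma)$ are twice continuously differentiable near $0$. So are $\lambda(\sigma)=rEu'(V)$ and $V_R(\sigma)$, the latter being defined for every set $R$. Put
$$\psi_R(\sigma)=\frac{p_Ru'(V_R)}{\lambda},\qquad q_R=\psi_R(0),\qquad g(R)=\frac{d}{d\sigma}\log\frac{u'(V_R)}{\lambda}\bigg|_{\sigma=0}.$$
The definition of $\lambda$ and (3) give the first two of the following identities, and these imply the third:
$$\sum_R\psi_R=\frac1r,\qquad \sum_{R\ni h}\psi_R=\pi_h,\qquad \sum_R\psi_R(V_R-x_0)=0. \tag{4}$$
In particular, $q$ is a probability distribution. The number $g(R)$ is the rate at which a small extra bet on $R$ becomes more attractive.

Conversely, choose a floor $F>\ell$, positive payouts, and a distribution $q$ with $E_qV=x_0$. Setting $p_R$ proportional to $q_R/u'(V_R)$ and $\pi_h=E_qI_h$ makes these payouts optimal at $\sigma=0$, by (3).

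**Lemma 2.** *There are seeds with the following properties.*

*a. In case A, there is one opportunity, and $g(\{1\})=0<g(\emptyset)$.*

*b. In cases B and C, there are four opportunities, and the outcomes of positive probability are $\emptyset$, the singletons, $\{1,2\}$ and $\{2,3\}$. In both cases $g(\{4\})=0$. In case B, $g(\{3\})<0<g(\emptyset)$. In case C, $g(\{2\})<0<g(\{3\})$.*

*c. In b, one may include further opportunities $5,6,7$, with outcomes and signs corresponding to those of $1,2,3$.*

*In cases A and C, the total stake may be made arbitrarily small.*

**Proof.** For a, choose $F<x_0<V_{\{1\}}$. By (4), $\psi_{\{1\}}$ is constant and $\psi_\emptyset=1/r-\pi_1$. This gives the stated signs.

For b, begin with only the outcomes $\emptyset,\{1\},\{1,2\},\{2,3\},\{4\}$, and abbreviate $V_{\{1,2\}}$ to $V_{12}$, and so on. We may choose $F\in(\ell,x_0)$ and $\bar w_1,\bar w_2,\bar w_3>0$ freely. Taking $V_4>x_0$ then allows a strictly positive $q$ on these outcomes with $E_qV=x_0$. The model is regular.

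The middle equations in (4) determine $\psi_R$ on the four nonempty outcomes, so $g$ vanishes there. Also $\psi_\emptyset=1/r-\text{constant}$. For every $\sigma$ we have
$$V_3-V_{23}+V_{12}-V_1=0,\qquad V_2-V_\emptyset-V_{12}+V_1=0. \tag{5}$$
Let $\Lambda=-\lambda'/\lambda$.

In case B, $q_\emptyset g(\emptyset)=1$, and the definition of $g$ reads
$$\tau(V_R)g(R)=\Lambda\tau(V_R)-V_R'. \tag{6}$$
Differentiating the last identity in (4) gives $E_qV'=x_0-F$. Averaging (6) then gives
$$\Lambda\,E_q\tau(V)=x_0-F+\tau(F),$$
so $\Lambda>0$. From (5) and (6),
$$\tau(V_3)\,g(\{3\})=\Lambda\big[\tau(V_1+\bar w_2)-\tau(V_1)\big]-\Lambda\big[\tau(V_3+\bar w_2)-\tau(V_3)\big].$$
If $\tau(v+a)-\tau(v)$ were independent of $v$ for every $a>0$, the continuous function $\tau$ would satisfy the midpoint equation and be affine. Since $u$ is not HARA, we can choose $V_1$, $V_3$ and $\bar w_2$ to make the right side negative. We then choose $F$ below $V_1$, $V_3$ and $x_0$.

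In case C, $g(\emptyset)=0$. With $\varphi(x)=x\log x$, the definition of $g$ reads
$$V_R\,g(R)=\varphi(V_R)+\Lambda V_R-(1-\gamma_0)V_R'.$$
Hence (5) gives
$$V_2\,g(\{2\})=[\varphi(F+\bar w_2)-\varphi(F)]-[\varphi(V_1+\bar w_2)-\varphi(V_1)],$$
$$V_3\,g(\{3\})=[\varphi(V_1+\bar w_2)-\varphi(V_1)]-[\varphi(V_3+\bar w_2)-\varphi(V_3)].$$
Since $\varphi$ is strictly convex, the first is negative, and the second is positive if $\bar w_1>\bar w_3$.

Now give $\{2\}$ and $\{3\}$ small positive probabilities. The optimum and its derivative vary continuously with the probabilities, so the model remains a seed and the strict signs persist. We still have $g(\{4\})=0$, because opportunity 4 only pays off alone.

For c, repeat the argument with the further initial outcomes $\{5\},\{5,6\},\{6,7\}$ and with $\bar w_{h+4}=\bar w_h$ at $\sigma=0$ for $h=1,2,3$. Finally, the total stake is $(x_0-F)/r$, and in cases A and C we may take $F$ as near $x_0$ as we like. $\square$

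### 4.3 Adding Marginal Opportunities.

We extend a seed by $n$ new opportunities, indexed separately by $i,j=1,\dots,n$. Given the seed outcome $R$, new opportunity $j$ pays off with probability $\mu_j(R)$. At most one new opportunity pays off, except on a designated outcome $R_*$. On that outcome at most two pay off, and the pair $\{i,j\}$ has conditional probability $\mu_{ij}=\mu_{ji}$.

Nonnegative numbers define such an extension whenever
$$\sum_j\mu_j(R)<1\quad\text{for all }R,\qquad \sum_{i\ne j}\mu_{ij}<\mu_j(R_*)\quad\text{for all }j. \tag{7}$$
The extension is regular, because every seed outcome can still occur alone, and $R_*$ can occur together with any single new opportunity. We give the new opportunities the prices
$$\pi_j=E_q\mu_j-\delta\beta_j,$$
where the $\beta_j$ are constants and $\delta>0$ is small.

Extend $q$ by the same conditional probabilities. Define
$$\langle X,Y\rangle=E_q[XY/\tau(V)],$$
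where $V$ is the optimal return of the seed at $\sigma=0$. For old and new opportunities alike, put $X_k=I_k-E_qI_k$. Let $H$ be the Gram matrix of the components of the new $X_j$ orthogonal to the old $X_h$. By regularity, $H$ is positive definite. Put
$$D_j=E_q[g\mu_j].$$

For a function $\mu$ of the seed outcome, let $\mu^\perp$ be the component of $\mu-E_q\mu$ orthogonal to the old $X_h$, and define
$$S(\mu,\nu)=\langle\mu,\nu\rangle-\langle\mu^\perp,\nu^\perp\rangle.$$
This bilinear form depends only on the seed. In the decomposition $X_j=(I_j-\mu_j)+(\mu_j-E_q\mu_j)$, the first term is orthogonal to every function of the seed outcome. With $k_*=q_{R_*}/\tau(V_{R_*})$, it follows that
$$H_{jj}=\langle\mu_j,1\rangle-S(\mu_j,\mu_j),\qquad H_{ij}=k_*\mu_{ij}-S(\mu_i,\mu_j)\quad(i\ne j). \tag{8}$$

**Lemma 3.** *Fix a real number $s$. Let $\xi\ge0$ maximize $(sD+\beta)\cdot\xi-\frac12\xi^{\mathsf T}H\xi$, and put*
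$$\eta_j=sD_j+\beta_j-\sum_{i\ne j}H_{ji}\xi_i,\qquad\text{so that}\qquad H_{jj}\xi_j=\eta_j^+.$$
*Suppose no $\eta_j$ is zero. Then for all small $\delta$, the optimal policy at $\sigma=\delta s$ backs every old opportunity, and backs the new opportunity $j$ exactly when $\eta_j>0$.*

**Proof.** Let $\Psi(w)=Eu(V)/\lambda(\sigma)$ in the extended model, with $\lambda(\sigma)$ taken from the seed. At $(\bar w(\sigma),0)$, the old partial derivatives of $\Psi$ vanish, and the new ones are
$$\sum_R\psi_R(\sigma)\mu_j(R)-\pi_j=\delta(sD_j+\beta_j)+O(\delta^2).$$
Within distance $O(\delta)$ of this point, the Hessian of $\Psi$ has entries $-\langle X_k,X_l\rangle+O(\delta)$.

Choose $\zeta$ so that $\sum_h\zeta_hX_h+\sum_j\xi_jX_j$ is orthogonal to the old $X_h$. Put $\hat w=(\bar w(\sigma)+\delta\zeta,\ \delta\xi)$, which is feasible for small $\delta$. Then
$$\nabla\Psi(\hat w)=v+O(\delta^2),$$
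where $v$ has old components $0$ and new components $\delta\min(\eta_j,0)$. Note that $v\le0$ and $v\cdot\hat w=0$.

Let $w^*$ be the optimum and put $e=w^*-\hat w$. Since $\nabla\Psi(w^*)\cdot e\ge0$ and $v\cdot e\le0$,
$$\big(\nabla\Psi(\hat w)-\nabla\Psi(w^*)\big)\cdot e\le O(\delta^2)|e|.$$
The function $\Psi$ is concave, and its Hessian is uniformly negative definite on a fixed neighborhood of $(\bar w(0),0)$. So the left side is at least $c|e|\min(|e|,c)$ for a constant $c>0$. Hence $|e|=O(\delta^2)$.

The old components of $w^*$ are therefore positive, as are the new ones with $\eta_j>0$. If $\eta_j<0$, the $j$th partial derivative at $w^*$ is $\delta\eta_j+O(\delta^2)<0$, which forces $w_j^*=0$. $\square$

A *network* is a sequence of functions
$$y_j(s)=A_js+B_j-\sum_{i<j}C_{ji}\,y_i(s)^+,\qquad j=1,\dots,n, \tag{9}$$
with $A_j\ge0$ and $C_{ji}\ge0$. Set $C_{ji}=0$ for $i>j$.

**Lemma 4.** *Suppose that the $\mu_j$ and $\mu_{ij}$ depend on $\varepsilon$ and satisfy (7). Suppose there are numbers $c_j>0$, which may depend on $\varepsilon$, such that as $\varepsilon\to0$,*
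$$\frac{D_j}{c_jH_{jj}}\to A_j,\qquad \frac{c_iH_{ji}}{c_jH_{jj}}\to C_{ji}\quad(i\ne j). \tag{10}$$
*Let $\Sigma$ be a finite set of values of $s$ at which no $y_j$ vanishes. Then $\varepsilon$, as small as desired, and $\beta$ can be chosen so that, for all small $\delta$ and all $s\in\Sigma$, the optimal support at $\sigma=\delta s$ consists of the old opportunities and the new $j$ with $y_j(s)>0$.*

**Proof.** Take $\beta_j=c_jH_{jj}B_j$ and put $\tilde y_j=\eta_j/(c_jH_{jj})$. Then $\xi_i=c_i\tilde y_i^+$, so
$$\tilde y_j=(A_j+o(1))s+B_j-\sum_{i\ne j}(C_{ji}+o(1))\tilde y_i^+.$$
Since $C_{ji}\ge0$, the number $M=\max_j\tilde y_j^+$ satisfies $M\le O(1)+o(1)M$ and is bounded. Induction on $j$ now gives $\tilde y_j\to y_j(s)$. Fix $\varepsilon$ so small that the signs agree throughout $\Sigma$, and apply Lemma 3. $\square$

We will use the network
$$y_j(s)=s-2^{-j}-2\sum_{i<j}y_i(s)^+, \tag{11}$$
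which is equivalently given by $y_1=s-\frac12$ and $y_{j+1}=2^{-j-1}-|y_j|$.

This network takes all $2^n$ strict sign patterns. Given a pattern, choose $y_n$ of the required sign with $|y_n|<2^{-n}$. Working downward, put $y_j=\pm(2^{-j-1}-y_{j+1})$ with the required sign. Then $0<|y_j|<2^{-j}$ for all $j$, and $s=y_1+\frac12$ produces the pattern. Let $\Sigma_n$ contain one such $s$ for each pattern.

### 4.4 Proofs of Theorems 2 and 3.

Put $d=3$ in case A and $d=2$ in cases B and C, and take the seed of Lemma 2a or 2b. We need seed outcomes $R_*$, $R_+$ and a function $\mu\ge0$ such that

1. $|R_*|\le d-2$, $|R_+|\le d-1$ and $g(R_+)>0$;
2. $\mu(R_*)>0$, and $\mu$ vanishes on outcomes with more than $d-1$ winners;
3. $E_q[g\mu]=0$ and $S(\mu,\mu)>0$.

In case A, take $R_*=\{1\}$, $R_+=\emptyset$ and $\mu=I_1$. Then $\mu^\perp=0$, so $S(\mu,\mu)=\langle\mu,\mu\rangle>0$.

In cases B and C, take $R_*=\emptyset$. The function $g$ takes both signs on the outcomes $\emptyset,\{2\},\{3\}$. This provides $R_+$. It also provides a function $\nu$, positive on these three outcomes and zero elsewhere, with $E_q[g\nu]=0$. Put $\mu=I_4+\omega\nu$. Since $S(I_4,I_4)=\langle I_4,I_4\rangle>0$, all three conditions hold for small $\omega>0$.

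Let $n=m-1$ in case A and $n=m-4$ otherwise, and take the network (11). Put $\rho=\rho_0/n$, where $\rho_0>0$ depends only on the seed and $\mu$, and is so small that
$$\rho_0\max\mu<1,\qquad \rho_0S(\mu,\mu)<k_*\mu(R_*). \tag{12}$$
Since $k_*\mu(R_*)\le\langle\mu,1\rangle$, the number $H_0=\rho\langle\mu,1\rangle-\rho^2S(\mu,\mu)$ is positive. Define
$$\mu_j=\rho\mu+\frac{\varepsilon^jA_j}{q_{R_+}g(R_+)}\,\mathbf 1_{\{R=R_+\}},\qquad
\mu_{ij}=\frac{S(\mu_i,\mu_j)+\varepsilon^{j-i}C_{ji}H_0}{k_*}\quad(i<j).$$
As $\varepsilon\to0$, we have $\mu_j\to\rho\mu$ and $\mu_{ij}\to\rho^2S(\mu,\mu)/k_*>0$. By (12), the conditions (7) hold for small $\varepsilon$. By conditions 1 and 2, the extension is a $d$-winner model.

From condition 3 and (8),
$$D_j=\varepsilon^jA_j,\qquad H_{jj}\to H_0,\qquad H_{ij}=\varepsilon^{j-i}C_{ji}H_0\quad(i<j).$$
Take $c_j=\varepsilon^j/H_0$. The first ratio in (10) tends to $A_j$. The second tends to $C_{ji}$ when $i<j$, and is $O(\varepsilon^{2(i-j)})$ when $i>j$. Lemma 4, with $\Sigma=\Sigma_n$, now gives all $2^n$ supports that contain the seed. For small $\delta$, the corresponding parameters lie in $J$ or in $\Gamma$.

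A new opportunity pays off with probability at least $\rho E\mu$. For small $\delta$, its price is at least $\frac12\rho E_q\mu$. Since the seed, $\mu$ and $\rho_0$ do not depend on $m$, the bounds on probabilities and odds follow.

Finally, as $\delta\to0$, the total stake tends to that of the seed. In cases A and C it can therefore be kept below any prescribed $L$, and imposing that limit changes none of these optimal policies. $\square$

**Proof of the Corollary.** In a regular 1-winner model, put $Q=\lambda/u'(F)$. By (3), opportunity $j$ is backed exactly when $p_{\{j\}}z_j>Q$, and
$$r=\frac{Q}{p_\emptyset+\sum_j\min(p_{\{j\}},Q\pi_j)}.$$
The right side is an increasing bijection of $(0,\infty)$ onto itself. So there are at most $m+1$ supports, and exactly $m+1$ if the expected returns are distinct. The other entries of Table 1 follow from this and Theorems 1 and 2. For the last assertion, note that when $m\ge6$, Theorem 2B supplies two supports neither of which contains the other. $\square$

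### 4.5 Proof of Theorem 4.

Two opportunities in the same race cannot pay off together. We therefore need a network whose members fall into two classes, with $C_{ji}=0$ within each class.

Let $l=\lfloor(m-7)/4\rfloor$. For $k=1,\dots,l$, take four functions in the order $P_k,\bar P_k,M_k,\bar M_k$, defined by
$$P_1=s+\tfrac12,\qquad M_k=1-\bar P_k^+,\qquad P_{k+1}=2+2^{-k-1}-\bar P_k^+-2\bar M_k^+,$$
and by the same equations with barred and unbarred letters exchanged. This is a network of the form (9). For $s\in\Sigma_l$, induction gives
$$P_k=\bar P_k=1+y_k>0,\qquad M_k=\bar M_k=-y_k,$$
with $y_k$ as in (11). Hence it takes $2^l$ strict sign patterns.

Assign the unbarred functions to the first race and the barred ones to the second. Append constant functions $-1$ to the first race as needed to bring the total number of old and new opportunities to $m$. Let $A_j$ and $C_{ji}$ now be the coefficients of this network.

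In case A, put the single seed opportunity in a third race, and take $R_*=\{1\}$. In cases B and C, use the seed of Lemma 2c and take $R_*=\emptyset$. Put $1,3,6$ in the first race and $2,4,5,7$ in the second. No seed outcome then contains two members of one race.

Call a seed outcome *open to $j$* if it contains no member of the race of the new opportunity $j$. In case A, both outcomes are open to every $j$, and $g(R_*)=0<g(\emptyset)$. In cases B and C, either $\emptyset,\{2\},\{7\}$ or $\emptyset,\{6\},\{3\}$ are open to $j$, and $g$ takes both signs on each of these triples.

In every case, then, there is a nonnegative function $\nu$ on the outcomes open to $j$, positive at $R_*$, with $E_q[g\nu]=0$. There is also an open outcome with $g>0$. Add a little weight at that outcome and normalize. For all small $\omega>0$, this gives functions $\nu_j\ge0$, vanishing off the outcomes open to $j$, such that
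$$\langle\nu_j,1\rangle=1,\qquad E_q[g\nu_j]=\omega^jA_j,\qquad \nu_j(R_*)\ge\nu_*,$$
where $\nu_*>0$ does not depend on $\omega$. Fix $\omega$ so small that $\sum_{i<j}\omega^{j-i}C_{ji}<k_*\nu_*$ for every $j$, and define
$$\mu_j=\varepsilon^j\nu_j,\qquad \mu_{ij}=\varepsilon^j\omega^{j-i}C_{ji}/k_*\quad(i<j).$$

The conditions (7) hold for small $\varepsilon$, because the terms $\mu_{ij}$ with $i>j$ are $O(\varepsilon^{j+1})$. No two members of a race pay off together. By (8),
$$D_j=\varepsilon^j\omega^jA_j,\qquad H_{jj}=\varepsilon^j+O(\varepsilon^{2j}),\qquad H_{ij}=\varepsilon^j\omega^{j-i}C_{ji}+O(\varepsilon^{i+j})\quad(i<j).$$
Thus (10) holds with $c_j=\omega^j$, and Lemma 4 gives $2^l$ distinct optimal supports. A finite limit $L$ in cases A and C is handled as in Section 4.4. $\square$

## References.

[1] D. Cass and J. E. Stiglitz (1970). The structure of investor preferences and asset returns, and separability in portfolio allocation. *J. Economic Theory* **2**, 122-160.

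[2] Y. Fathi (1979). Computational complexity of LCPs associated with positive definite symmetric matrices. *Math. Programming* **17**, 335-344.

[3] T. S. Ferguson and C. Z. Gilstein (1985, revised 2004). Optimal investment policies for the horse race model. Preprint.

[4] B. Gärtner, M. Jaggi and C. Maria (2012). An exponential lower bound on the complexity of regularization paths. *J. Computational Geometry* **3**, 168-195. arXiv:0903.4817.

[5] F. Granot and A. F. Veinott, Jr. (1985). Substitutes, complements and ripples in network flows. *Math. Operations Research* **10**, 471-497.

[6] J. L. Kelly, Jr. (1956). A new interpretation of information rate. *Bell System Technical J.* **35**, 917-926.

[7] C. D. Long (2026). Utility-invariant support selection and eventwise decoupling for simultaneous independent multi-outcome bets. arXiv:2603.24064.

[8] J. Mairal and B. Yu (2012). Complexity analysis of the lasso regularization path. *Proc. 29th International Conference on Machine Learning.* arXiv:1205.0079.

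[9] R. E. Murphy (1965). *Adaptive Processes in Economic Systems.* Academic Press, New York.

[10] K. G. Murty (1978). Computational complexity of complementary pivot methods. *Math. Programming Study* **7**, 61-73.

[11] J.-S. Pang and R. Chandrasekaran (1985). Linear complementarity problems solvable by a polynomially bounded pivoting algorithm. *Math. Programming Study* **25**, 13-27.

[12] M. Telgarsky (2016). Benefits of depth in neural networks. *Proc. 29th Conference on Learning Theory*, 1517-1539.
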